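# On Mixing Sets over Convex Cones and the Strength of Mixing Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided chance constraint leads to two mixing sets with shared continuous variables, which together express one inequality in the two-dimensional second-order cone. We ask how strong mixing inequalities remain when this cone is replaced by an arbitrary regular cone $K$. Throughout, the scenario vectors lie in $K$ and there is no knapsack constraint. We characterize the smallest factor by which the continuous variables must be scaled to move every point that satisfies all mixing inequalities into the convex hull. For each objective in the interior of the dual cone, one family of averaged mixing inequalities, with weights independent of the data, has the same worst-case guarantee as all mixing inequalities together. The factor equals 1 exactly when $K$ is simplicial. For the second-order cone in $\mathbb R^{n+1}$ it equals $2/(1+\kappa_n)$, where $\kappa_n$ is the mean absolute coordinate of a uniform unit vector in $\mathbb R^n$. For polyhedral cones with $k$ facets it is at most $k/(2\sqrt k-1)$, which is best possible when $k$ is a square. For positive semidefinite matrices of order $r$ it is $(1+o(1))\,r/(2\ln r)$.

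**Keywords:** mixing inequalities, chance constraints, conic mixed-integer programming, convex hull

## 1. Introduction

Let $K\subset\mathbb R^N$ be a regular cone, that is, a closed convex pointed cone with nonempty interior. Let $K^*$ be its dual, and write $y\succeq a$ for $y-a\in K$. Given vectors $a_j$ for $j\in\Omega:=[m]$, we study the *conic mixing set*

$$\mathcal M:=\big\{(y,z)\in\mathbb R^N\times\{0,1\}^m:\ y+a_jz_j\succeq a_j,\ j\in\Omega\big\}.\tag{1}$$

All of our results are under the following assumption.

**Assumption A1.** $a_j\in K$ for all $j\in\Omega$.

For $K=\mathbb R_+$, the set (1) is the mixing set with binary variables, and its convex hull is given by the mixing inequalities [3, 7]. Liu, Kılınç-Karzan and Küçükyavuz [12] study scenarios that impose two inequalities, $y_p+y_d\ge w_j$ and $y_p-y_d\ge v_j$. Under assumptions that include $w,v\ge0$, they complete the convex hull description with *generalized mixing inequalities*, which process both rows along a common sequence of scenarios. If we write $w_j=q_j+h_j$ and $v_j=q_j-h_j$, then their scenario $j$ reads $(y_p,y_d)\succeq(q_j,h_j)$ for the cone $\{(q,h):q\ge|h|\}$. Their nonnegativity condition is exactly A1.

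This cone has two facets in two dimensions. What happens when the absolute value becomes a Euclidean norm, or more generally when there are more rows than continuous variables?

Every $u\in K^*$ gives an ordinary mixing set

$$\mathcal M_u:=\big\{(y,z)\in\mathbb R^N\times\{0,1\}^m:\ \langle u,y\rangle+\langle u,a_j\rangle z_j\ge\langle u,a_j\rangle,\ j\in\Omega\big\},$$

and $\mathcal M$ is the intersection of these sets. We call $\mathcal R:=\bigcap_{u\in K^*}\operatorname{conv}(\mathcal M_u)$ the *mixing closure*. The *mixing gap* $\Lambda(K)$ is the smallest $\lambda$ such that, for all $m$ and all data satisfying A1,

$$(y,z)\in\mathcal R\ \Longrightarrow\ (\lambda y,z)\in\operatorname{conv}(\mathcal M).$$

We give a min–max formula for this number (Observation 3.1 and Theorem 3.1) and use it to obtain the following results.

| Cone | Mixing gap | Theorem |
|---|---|---|
| any regular cone | $1$ if and only if $K$ is simplicial | 3.2 |
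| second-order cone in $\mathbb R^{n+1}$ | exactly $2/(1+\kappa_n)$ | 4.1 |
| polyhedral with $k$ facets | at most $k/(2\sqrt k-1)$, best possible for square $k$ | 4.2 |
| positive semidefinite of order $r$ | $(1+o(1))\,r/(2\ln r)$ | 4.3 |
| any regular cone in $\mathbb R^N$ | at most $12N^{2/3}$ | 4.4 |

None of these bounds depends on the number of scenarios. We do not know whether the exponent in the last one is best possible.

Atamtürk, Nemhauser and Savelsbergh [3] show that $\mathcal R=\operatorname{conv}(\mathcal M)$ when $K$ is an orthant. Kılınç-Karzan, Küçükyavuz and Lee [9] explain this through submodularity and extend the theorem of [12] to many rows with a linking constraint. They also give a sufficient condition, weak independence, under which linearly dependent rows can be convexified separately. Niu, Dey, Günlük and Lee [15] use intersections of mixing sets to study axis-parallel bounding boxes. Luedtke [13] generates mixing inequalities in arbitrary directions $u$, and strengthenings that use a knapsack constraint appear in [10, 14, 23]. To our knowledge, the loss from convexifying the rows of (1) separately has not been determined for any nonsimplicial cone.

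The constant that emerges has a counterpart in quantum information theory. Ratios like the one in Theorem 3.1 measure the incompatibility of measurements [5, 19, 20], also for general cones [11]. We indicate below each idea that comes from this literature.

Section 2 describes the chance-constrained models behind (1). Section 3 introduces our inequalities and proves the formula, and Section 4 evaluates it. Section 5 discusses separation and open questions. Two proofs are given in the appendices.

## 2. Problem Motivation

Consider the chance constraint $\mathbb P(Bx-a(\omega)\in K)\ge1-\epsilon$, where $\epsilon<1$ and $a(\omega)$ takes the values $a_1,\dots,a_m\in K$. Let $y=Bx$, and let $z_j=0$ enforce scenario $j$. At least one scenario holds, so $y\in K$. The deterministic equivalent therefore consists of (1) and a knapsack constraint on $z$. As in [12], we study the substructure without the knapsack constraint. Assumption A1 can always be arranged by moving the origin to a common lower bound of the $a_j$, and our factors then refer to that origin.

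The second-order cone gives the constraint $\|Dx-h(\omega)\|_2\le p^\top x-q(\omega)$. With one row in $D$ this is the two-sided constraint of [12], and with two rows it bounds the modulus of a complex quantity. The semidefinite cone gives a linear matrix inequality with a random constant term. A polyhedral cone $\{y:Gy\ge0\}$ gives several mixing sets with general coefficients on shared continuous variables, whose study is proposed in [12]. In this case our setting requires the scenario right-hand sides to have the form $Ga_j\ge0$.

## 3. Valid Inequalities and Their Strength

### 3.1 Preliminaries

For a finite set $A\subset K$ and $u\in K^*$, let $\sigma_A(u):=\max_{a\in A}\langle u,a\rangle$, with $\sigma_\emptyset:=0$. For an ordering $\Pi=\{\pi_1\to\cdots\to\pi_m\}$ of $\Omega$, let $A_{\Pi,i}:=\{a_{\pi_l}:l>i\}$. It is known [3, 7, 9] that $\operatorname{conv}(\mathcal M_u)$ is described by $0\le z\le\mathbf 1$ and the mixing inequalities

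$$\langle u,y\rangle+\sum_{i=1}^m\big(\sigma_{A_{\Pi,i-1}}(u)-\sigma_{A_{\Pi,i}}(u)\big)z_{\pi_i}\ \ge\ \sigma_{A_{\Pi,0}}(u).\tag{2}$$

Moreover, for given $z$ the strongest of them comes from any ordering with $z_{\pi_1}\ge\cdots\ge z_{\pi_m}$. By summation by parts, it reads

$$\langle u,y\rangle\ge\int_0^1\sigma_{A(z,\theta)}(u)\,d\theta,\qquad\text{where } A(z,\theta):=\{a_j:1-z_j\ge\theta\}.\tag{3}$$

For $c\in\operatorname{int}K^*$ and $z\in[0,1]^m$, define

$$H_c(z):=\inf\{\langle c,y\rangle:(y,z)\in\operatorname{conv}(\mathcal M)\}.$$

Let $\Lambda(K,c)$ be the smallest $\lambda$ such that $H_c(z)\le\lambda\langle c,y\rangle$ for every instance and every $(y,z)\in\mathcal R$.

**Observation 3.1.** $\Lambda(K)=\sup_{c\in\operatorname{int}K^*}\Lambda(K,c)$.

*Proof.* The inequality "$\ge$" is immediate. For the converse, note that $\mathcal M$ is a finite union of closed convex sets with the same recession cone, so its convex hull is closed [18, Corollary 9.8.1]. Hence $F:=\{y':(y',z)\in\operatorname{conv}(\mathcal M)\}$ is a closed convex subset of $K$ with $F+K=F$. If $\lambda y\notin F$, then some $c\in K^*$ satisfies $\lambda\langle c,y\rangle<\inf_{y'\in F}\langle c,y'\rangle$. Because $F\subseteq K$, this remains true after adding a small element of $\operatorname{int}K^*$ to $c$. □

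Fix $c\in\operatorname{int}K^*$. The cost of enforcing a finite set $A\subset K$ is

$$\rho(A):=\min\{\langle c,y\rangle:\ y\in K,\ y\succeq a\ \ \forall a\in A\}.$$

This problem is strictly feasible and has compact level sets. For $A\ne\emptyset$ the constraint $y\in K$ is redundant, and conic duality gives

$$\rho(A)=\max\Big\{\sum_{a\in A}\langle u_a,a\rangle:\ u_a\in K^*,\ \sum_{a\in A}u_a=c\Big\}.\tag{4}$$

### 3.2 Averaged Mixing Inequalities

A *weighting* of $c$ is an integrable random vector $U\in K^*$ with $\mathbb EU=c$. We write $W_U(A):=\mathbb E\,\sigma_A(U)$.

**Proposition 3.1.** *For every weighting $U$ of $c$ and every ordering $\Pi$, the averaged mixing inequality*

$$\langle c,y\rangle+\sum_{i=1}^m\big(W_U(A_{\Pi,i-1})-W_U(A_{\Pi,i})\big)z_{\pi_i}\ \ge\ W_U(A_{\Pi,0})\tag{5}$$

*is valid for $\mathcal R$, and hence for $\operatorname{conv}(\mathcal M)$.*

*Proof.* Set $u=U$ in (2) and take expectations. □

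Sums of sets below are Minkowski sums.

**Observation 3.2.** *Let $A,B\subset K$ be finite and nonempty.*

(i) *$W_U(A+B)=W_U(A)+W_U(B)$, and both $W_U$ and $\rho$ are positively homogeneous.*

(ii) *$\sigma_A(c)\le W_U(A)\le\rho(A)$.*

(iii) *An optimal solution of (4) defines a weighting with $W_U(B)=\sum_{a\in A}\sigma_B(u_a)$. It satisfies $W_U(A)=\rho(A)$, and $\langle u_a,a\rangle=\sigma_A(u_a)$ for all $a\in A$.*

*Proof.* Part (i) follows from the definitions. Part (ii) follows from Jensen's inequality and from $\sigma_A(U)\le\langle U,y\rangle$ for every upper bound $y$ of $A$. For (iii), let $U=|A|\,u_a$ with $a$ uniform in $A$. Then $\rho(A)=\sum_a\langle u_a,a\rangle\le\sum_a\sigma_A(u_a)\le\rho(A)$. □

The *loss* $\ell(U)$ of a weighting is the smallest $\lambda$ such that $\rho(A)\le\lambda W_U(A)$ for all finite $A\subset K$. It is finite. Indeed, some $\bar y\in K$ is an upper bound of the compact set $\{a\in K:\langle c,a\rangle\le1\}$, so $\rho(A)\le\langle c,\bar y\rangle\sigma_A(c)$.

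### 3.3 The Worst-Case Gap

**Example 3.1.** Let $K=\{y\in\mathbb R^3:y_0\ge|y_1|,\ y_0\ge|y_2|\}$, which models two two-sided constraints with a common $y_p=y_0$. For $L>2$, take the scenarios $(1,\pm1,0)$ and $(L,0,\pm L)$, in this order, and let $\hat z=(0,0,1-1/L,1-1/L)$.

The integral in (3) is at most $\sigma_B(u)$ for $B=\{(2,\pm1,\pm1)\}$. Since $\hat y=(3,0,0)$ is an upper bound of $B$, we have $(\hat y,\hat z)\in\mathcal R$. However, the inequality $y_0\ge2+(L-2)(2-z_3-z_4)$ is valid on the face $z_1=z_2=0$ of $\operatorname{conv}(\mathcal M)$. At $\hat z$ it requires $y_0\ge4-4/L$. Hence $\Lambda(K)\ge4/3$.

In this example, two groups of scenarios at different scales call for different rows. The next theorem shows that the worst case always has this form.

**Theorem 3.1.** *For every regular cone $K$ and every $c\in\operatorname{int}K^*$,*

$$\Lambda(K,c)=\min_U\ \ell(U)=\sup\ \frac{\rho(A_1)+\cdots+\rho(A_T)}{\rho(A_1+\cdots+A_T)}.\tag{6}$$

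*The minimum is over the weightings of $c$. The supremum is over all $T$ and all nonempty finite sets $A_t\subset K$, not all equal to $\{0\}$.*

The proof rests on three lemmas. Together with the theorem, the first one shows that inequalities (5) for a single optimal weighting have the same guarantee as the whole closure.

**Lemma 3.1.** *Let $U$ be a weighting of $c$. If $z\in[0,1]^m$ and $(y,z)$ satisfies (5) for all $\Pi$, then $H_c(z)\le\ell(U)\langle c,y\rangle$.*

*Proof.* For $\theta\in(0,1]$, let $z^\theta_j=0$ if $1-z_j\ge\theta$, and $z_j^\theta=1$ otherwise. Let $y^\theta$ attain $\rho(A(z,\theta))$. Then $(y^\theta,z^\theta)\in\mathcal M$ and $\int_0^1z^\theta\,d\theta=z$. Therefore

$$H_c(z)\le\int_0^1\rho(A(z,\theta))\,d\theta\le\ell(U)\int_0^1W_U(A(z,\theta))\,d\theta\le\ell(U)\langle c,y\rangle.$$

The last step is (5) for an ordering with $z_{\pi_1}\ge\cdots\ge z_{\pi_m}$. □

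The second lemma is a version of the duality used in [5, 11, 19, 20].

**Lemma 3.2.** *The minimum in (6) is attained and equals the supremum.*

*Proof.* By Observation 3.2,

$$\sum_t\rho(A_t)\le\ell(U)\,W_U\Big(\sum_tA_t\Big)\le\ell(U)\,\rho\Big(\sum_tA_t\Big).$$

So the supremum is at most $\ell(U)$ for every $U$.

Choose $e\in\operatorname{int}K$ with $\langle c,e\rangle=1$. Replacing $U$ by $U/\langle U,e\rangle$ and reweighting its law by the density $\langle U,e\rangle$ changes neither the mean nor $W_U$. We may therefore restrict attention to probability measures with mean $c$ on the compact set $\{u\in K^*:\langle u,e\rangle=1\}$. They form a convex, weakly compact set, on which each $W_U(A)$ is affine and continuous. The loss is a supremum of continuous functions, so it attains its minimum $\ell^*$.

Let $0<\lambda<\ell^*$. As $A$ varies, the closed sets $\{U:\lambda W_U(A)\ge\rho(A)\}$ have empty intersection. By compactness, this already holds for finitely many nonempty sets $A_1,\dots,A_T$. The vectors $(\lambda W_U(A_t)-\rho(A_t))_{t\in[T]}$ then form a compact convex set disjoint from $\mathbb R^T_+$. Strict separation gives $\tau\in\mathbb R_+^T$ such that

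$$\lambda W_U\Big(\sum_t\tau_tA_t\Big)<\sum_t\rho(\tau_tA_t)\qquad\text{for all }U.$$

By Observation 3.2(iii), some $U$ makes the left-hand side equal to $\lambda\rho(\sum_t\tau_tA_t)$. Hence the supremum exceeds $\lambda$. □

**Lemma 3.3.** *If the ratio in (6) exceeds $\lambda$ for some $A_1,\dots,A_T$, then there is an instance of (1) and a point $(\hat y,\hat z)\in\mathcal R$ with $H_c(\hat z)>\lambda\langle c,\hat y\rangle$.*

*Proof.* Let $\delta\in(0,1)$. For each $t\in[T]$ and $a\in A_t$, create a scenario with vector $\delta^{-t}a$, and set $\hat z_{t,a}=1-\delta^t$. Let $\hat y$ attain $\rho(\sum_tA_t)$. For $u\in K^*$, bounding a maximum of nonnegative numbers by their sum gives

$$\int_0^1\sigma_{A(\hat z,\theta)}(u)\,d\theta\le\int_0^1\sum_{t:\,\theta\le\delta^t}\delta^{-t}\sigma_{A_t}(u)\,d\theta=\sigma_{A_1+\cdots+A_T}(u)\le\langle u,\hat y\rangle.$$

By (3), $(\hat y,\hat z)\in\mathcal R$.

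Let $(u_{t,a})_{a\in A_t}$ be optimal in (4) for $A_t$, and let $\beta_{t,a}:=\langle u_{t,a},a\rangle\ge0$. Let $\underline\beta$ be the smallest positive $\beta_{t,a}$, and define

$$P:=\sum_t\rho(A_t),\qquad G_t(z):=\delta^{-t}\sum_{a\in A_t}\beta_{t,a}(1-z_{t,a}).$$

Take $(y,z)\in\mathcal M$. Aggregating the constraints of group $t$ with the multipliers $u_{t,a}$ gives $\langle c,y\rangle\ge G_t(z)$. If $t$ is the largest index with $G_t(z)>0$, then $G_t(z)\ge\delta^{-t}\underline\beta$ because $z$ is binary, while $\sum_{s<t}G_s(z)\le\delta^{1-t}P$. Hence

$$(1+\delta P/\underline\beta)\,\langle c,y\rangle\ge\sum_{t=1}^TG_t(z).$$

This also holds when all $G_t(z)$ vanish, so it is a valid linear inequality for $\mathcal M$. At $\hat z$ its right-hand side equals $P$. Thus $H_c(\hat z)\ge P/(1+\delta P/\underline\beta)$, which exceeds $\lambda\langle c,\hat y\rangle$ for small $\delta$. □

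*Proof of Theorem 3.1.* By Proposition 3.1 and Lemma 3.1, $\Lambda(K,c)$ is at most the minimum in (6). By Lemma 3.3, it is at least the supremum. By Lemma 3.2, the two are equal. □

### 3.4 When Is the Mixing Closure Exact?

A regular cone is *simplicial* if it is linearly isomorphic to $\mathbb R^N_+$. By Yudin's theorem [1, Chapter 3], this holds if and only if every two vectors have a least upper bound under $\succeq$. Through (6), the next result corresponds to Plávala's characterization of simplices [16]. We give a direct proof.

**Theorem 3.2.** *If $K$ is simplicial, then $\mathcal R=\operatorname{conv}(\mathcal M)$ for all data satisfying A1. Otherwise, $\Lambda(K,c)>1$ for every $c\in\operatorname{int}K^*$.*

*Proof.* The first statement is the result of [3] after a change of coordinates. For the second, suppose that $\Lambda(K,c)=1$. By Theorem 3.1, $W_U=\rho$ for some weighting $U$.

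Let $a,b\in K$, and let $y$ attain $\rho(\{a,b\})$. The two sides of $\langle U,y\rangle\ge\sigma_{\{a,b\}}(U)$ have the same mean, so they are equal almost surely. Every upper bound $y'$ of $a$ and $b$ therefore satisfies $\langle U,y'\rangle\ge\langle U,y\rangle$ almost surely. Consequently,

$$\rho(\{y,y'\})=W_U(\{y,y'\})=\langle c,y'\rangle.$$

Let $y''$ attain $\rho(\{y,y'\})$. Then $y''-y'\in K$ and $\langle c,y''-y'\rangle=0$, so $y'=y''\succeq y$. Hence $y$ is the least upper bound of $a$ and $b$. Any two vectors can be translated into $K$, so $K$ is simplicial. □

## 4. The Mixing Gap of Specific Cones

If $Q$ is a linear automorphism of $K$, then $\Lambda(K,Q^\top c)=\Lambda(K,c)$. For the second-order and semidefinite cones, the maps $Q^\top$ act transitively on $\operatorname{int}K^*$. For these cones it therefore suffices to consider one vector $c$.

### 4.1 The Second-Order Cone

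Let $\mathbb L^{n+1}:=\{(q,h)\in\mathbb R\times\mathbb R^n:q\ge\|h\|_2\}$, and write $y=(y_p,y_d)$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$, and let

$$\kappa_n:=\mathbb E|\Theta_1|=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n+1)/2)}.$$

**Theorem 4.1.** *For every $n\ge1$, we have $\Lambda(\mathbb L^{n+1})=2/(1+\kappa_n)$. For $c=(1,0)$, the weighting $U=(1,\Theta)$ is optimal.*

For $n=1,2,3$ the gap is $1$, $2\pi/(\pi+2)\approx1.222$ and $4/3$. It tends to 2 as $n\to\infty$.

Geometrically, the scenario $(q,h)$ is the ball with center $h$ and radius $q$, and A1 says that this ball contains the origin. Then $\rho(A)$ is the radius of the smallest ball that encloses the balls in $A$, and $W_U(A)$ is half the mean width of their convex hull.

We need the following comparison. For $n=3$ it is due, in the language of measurements, to Renner [17] and to Zhang and Chitambar [22]. The constant $\kappa_n$ appears for two-outcome measurements in [4]. The weights in our proof are Renner's. He selects the coordinate frame by a topological theorem on the two-dimensional sphere. We use principal axes, which are available in every dimension.

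**Lemma 4.1.** *Let $X\in\mathbb R^n$ be a finitely supported random vector with $\mathbb EX=0$ and $\|X\|_2\le1$. Then $\mathbb E\phi(\kappa_nX)\le\mathbb E\phi(\Theta)$ for every convex $\phi:\mathbb R^n\to\mathbb R$.*

*Proof.* Both vectors have mean zero, so after subtracting an affine function we may assume that $\phi\ge0=\phi(0)$. Choose orthonormal coordinates in which $\mathbb EXX^\top$ is diagonal. Let $S$ be the vector of signs of $\Theta$ in these coordinates. It is uniform on $\{\pm1\}^n$, and $\mathbb E[\Theta\mid S]=\kappa_nS$. By Jensen's inequality, $\mathbb E\phi(\kappa_nS)\le\mathbb E\phi(\Theta)$.

For $\|x\|_2\le1$, define $\omega_x(s):=\langle x,s\rangle+|\langle x,s\rangle|\ge0$. Then

$$\mathbb E\,\omega_x(S)=\mathbb E|\langle x,S\rangle|\le1\qquad\text{and}\qquad\mathbb E[\omega_x(S)S]=x.$$

So $x$ is a convex combination of the sign vectors and the origin, and

$$\phi(\kappa_nx)\le\mathbb E[\omega_x(S)\phi(\kappa_nS)].\tag{7}$$

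For each fixed $s\in\{\pm1\}^n$, our choice of coordinates gives

$$\mathbb E\,\omega_X(s)=\mathbb E|\langle X,s\rangle|\le\big(s^\top\mathbb E[XX^\top]s\big)^{1/2}=\big(\mathbb E\|X\|_2^2\big)^{1/2}\le1.$$

Since $\phi\ge0$, averaging (7) over $x=X$ yields $\mathbb E\phi(\kappa_nX)\le\mathbb E\phi(\kappa_nS)$. □

*Proof of Theorem 4.1.* Let $c=(1,0)$, $U=(1,\Theta)$ and $A=\{(q_j,h_j)\}_j$. Write an optimal solution of (4) as $u_j=p_j(1,x_j)$. Here $p$ is a probability vector, $\|x_j\|_2\le1$ and $\sum_jp_jx_j=0$. Lemma 4.1 with $\phi(x)=\max_j(q_j+\langle h_j,x\rangle)$ gives

$$W_U(A)\ge\sum_jp_j\big(q_j+\kappa_n\langle h_j,x_j\rangle\big)=\frac{1+\kappa_n}2\,\rho(A)+\frac{1-\kappa_n}2\sum_jp_j\big(q_j-\langle h_j,x_j\rangle\big).$$

The last sum is nonnegative because $q_j\ge\|h_j\|_2$. Hence $\ell(U)\le2/(1+\kappa_n)$.

Now let $V=(V_0,V')$ be any weighting of $c$. For a unit vector $\theta$, the set $A_\theta=\{(1,\theta),(1,-\theta)\}$ has $\rho(A_\theta)=2$ and $W_V(A_\theta)=1+\mathbb E|\langle V',\theta\rangle|$. The average of $W_V(A_\theta)$ over the sphere is $1+\kappa_n\mathbb E\|V'\|_2\le1+\kappa_n$. Hence $\ell(V)\ge2/(1+\kappa_n)$, and Theorem 3.1 applies. □

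**Remark 4.1.** For $n=1$, we have $W_U(A)=(\max_jw_j+\max_jv_j)/2$. Twice inequality (5) is then the generalized mixing inequality (11) of [12]. The set in [12] confines $y$ to a half-strip instead of $K$, which is why that inequality is not implied by the mixing inequalities there. For every $n$, inequality (5) with $U=(1,\Theta)$ remains valid if the requirement $y\in K$ is weakened to $y_p\ge0$. Indeed, any enforced scenario implies $y\in K$, and at $z=\mathbf 1$ the inequality reads $y_p\ge0$.

### 4.2 Polyhedral Cones

Let $K=\{y:\langle g_i,y\rangle\ge0,\ i\in[k]\}$ be regular, with all $g_i\ne0$. For $c\in\operatorname{int}K^*$, the set

$$D:=\Big\{\nu\in\mathbb R^k_+:\ \sum_i\nu_ig_i=c\Big\}$$

is a polytope that contains a strictly positive point. Each $\nu\in D$ defines the weighting $U=k\nu_ig_i$ with $i$ uniform in $[k]$. For this weighting we write $W_\nu(A)=\sum_i\nu_i\sigma_A(g_i)$. Let $\mu$ be the analytic center of $D$, that is, the maximizer of $\sum_i\ln\nu_i$. Its optimality condition is

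$$\sum_{i=1}^k\nu_i/\mu_i\le k\qquad\text{for all }\nu\in D.\tag{8}$$

**Theorem 4.2.** *The weighting defined by $\mu$ has loss at most $k/(2\sqrt k-1)$. Hence $\Lambda(K)\le k/(2\sqrt k-1)$. If $k$ is a square, then equality holds for some cone with $k$ facets.*

*Proof.* Let $\lambda=k/(2\sqrt k-1)\ge1$. Fix a nonempty finite $A\subset K$, and let $b_i=\sigma_A(g_i)\ge0$. By linear programming duality, $\rho(A)=\sum_i\nu_ib_i$ for some $\nu\in D$. Let $I=\{i:\nu_i>\mu_i\}$. If $I=\emptyset$, then $\rho(A)\le W_\mu(A)$.

Otherwise, let $i_0$ attain $\Delta:=\max_{i\in I}(\nu_i-\mu_i)b_i$, and choose $a\in A$ with $\langle g_{i_0},a\rangle=b_{i_0}$. Since $\mu,\nu\in D$ and $a\in K$,

$$\sum_{i\notin I}(\mu_i-\nu_i)b_i\ \ge\ \sum_{i\notin I}(\mu_i-\nu_i)\langle g_i,a\rangle=\sum_{i\in I}(\nu_i-\mu_i)\langle g_i,a\rangle\ \ge\ \Delta.$$

Thus $W_\mu(A)\ge\sum_{i\in I}\mu_ib_i+\sum_{i\notin I}\nu_ib_i+\Delta$. With $s_i:=\nu_i/\mu_i$, it follows that

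$$\rho(A)-\lambda W_\mu(A)\le\sum_{i\in I}(s_i-\lambda)\mu_ib_i-\lambda\Delta.\tag{9}$$

Our choice of $\lambda$ gives the identity

$$\frac\lambda k\,s(s-1)-(s-\lambda)=\frac\lambda k\big(s-\sqrt k\big)^2.$$

Hence $(s_i-\lambda)\mu_ib_i\le\frac\lambda ks_i(\nu_i-\mu_i)b_i\le\frac\lambda ks_i\Delta$ for $i\in I$. By (8), the right-hand side of (9) is nonpositive. This proves the upper bound.

Now let $k=s^2$. Let $K$ be the cone of nonnegative $s\times s$ matrices whose row sums are all equal, viewed in its linear span. It has $k$ facets. This cone over a product of simplices is used in [8] to study incompatibility. Let $\langle c,y\rangle$ be the common row sum.

For $t\in[s]$, let $A_t$ consist of the $s$ matrices whose row $t$ is a standard unit vector and whose other rows equal $(1,0,\dots,0)$. Every upper bound of $A_t$ has all entries of row $t$ at least 1, so $\rho(A_t)\ge s$. The matrix with all rows equal to $(s,1,\dots,1)$ is an upper bound of $A_1+\cdots+A_s$, so $\rho(\sum_tA_t)\le2s-1$. By (6), $\Lambda(K)\ge s^2/(2s-1)$. □

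In particular, the gap of the cone in Example 3.1 is exactly $4/3$.

### 4.3 Semidefinite and General Cones

Let $\mathbb S^r_+$ be the cone of real positive semidefinite matrices of order $r$. Let $\xi$ be a standard normal vector in $\mathbb R^r$, and let $\gamma_k:=\mathbb E\max_{i\le k}\xi_i^2$. It is standard that $\gamma_k=(2+o(1))\ln k$.

**Theorem 4.3.** *For all $r\ge1$ and $k\in[r]$,*

$$\frac r{\gamma_r}\le\Lambda(\mathbb S^r_+)\le\Big(\sqrt{r/\gamma_k}+\sqrt k\Big)^2.$$

*For $c=I$, the upper bound holds for the loss of $U=\xi\xi^\top$. Consequently, $\Lambda(\mathbb S^r_+)=(1+o(1))\,r/(2\ln r)$ as $r\to\infty$.*

*Proof.* See Appendix A. □

Finally, the gap is sublinear in the number of continuous variables, however many rows the cone has.

**Theorem 4.4.** *Every regular cone $K\subset\mathbb R^N$ satisfies $\Lambda(K)\le12N^{2/3}$.*

*Proof.* See Appendix B. □

## 5. Separation and Future Directions

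The strongest ordering in (2) does not depend on $u$. A most violated inequality (5) is therefore found by sorting $\hat z$ and evaluating $W_U$ on $m$ nested sets. In the setting of Theorem 4.2, this takes $O(m\log m+km)$ operations once $\mu$ and the numbers $\langle g_i,a_j\rangle$ are known.

In Theorem 4.1 the coefficients are integrals. For $n=2$, Cauchy's formula shows that $2\pi W_U(A)$ is the perimeter of the convex hull of the scenario disks. For general $n$, we can partition the sphere into cells of diameter at most $\eta<1$ and replace $\Theta$ by its conditional mean on each cell. The result is a finitely supported weighting $U'$, so its inequalities are valid. Since $\|h_j\|_2\le q_j\le W_U(A)$, we have $W_{U'}\ge(1-\eta)W_U$. The number of cells grows exponentially with $n$, so this approach suits small $n$.

Several questions remain open. The cones in the proof of Theorem 4.2 have $N=s^2-s+1$ and gap larger than $\sqrt N/2$, so the best exponent in Theorem 4.4 lies between $1/2$ and $2/3$. We also do not know whether $\Lambda(\mathbb S^r_+)=r/\gamma_r$ for all $r$. Lastly, our results do not bound the gap relative to the convex hull with the knapsack constraint.

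## Appendix A. Proof of Theorem 4.3

Let $c=I$. For the lower bound, let $V$ be any weighting, and let $A=\{v_iv_i^\top:i\in[r]\}$ for an orthonormal basis $v_1,\dots,v_r$. Every upper bound $Y$ of $A$ has $\operatorname{tr}Y=\sum_iv_i^\top Yv_i\ge r$, so $\rho(A)\ge r$.

Choose the basis uniformly at random. For a fixed unit vector $\theta$, we have $\mathbb E\max_i\langle\theta,v_i\rangle^2=\gamma_r/r$, because the length and the direction of $\xi$ are independent. By the spectral decomposition of $V$ and the subadditivity of $\sigma_A$, the average of $W_V(A)$ is at most $(\gamma_r/r)\,\mathbb E\operatorname{tr}V=\gamma_r$. Hence $\ell(V)\ge r/\gamma_r$.

For the upper bound, fix a finite $A\subset\mathbb S^r_+$ with $\rho:=\rho(A)>0$. Let $W:=\mathbb E\max_{a\in A}\xi^\top a\xi$. Let $Y$ attain $\rho$, and let $(u_a)$ be optimal in (4). Complementary slackness gives $Yu_a=au_a$, so

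$$Y^2=\sum_aYu_aY=\sum_aau_aa.$$

For an orthogonal projector $P$, let $s(P):=\max_{a\in A}\|Pa^{1/2}\|$, where $\|\cdot\|$ is the spectral norm. Then

$$\operatorname{tr}(PY^2)=\sum_a\operatorname{tr}\big(a^{1/2}Pa^{1/2}\cdot a^{1/2}u_aa^{1/2}\big)\le s(P)^2\sum_a\langle u_a,a\rangle=s(P)^2\rho.\tag{10}$$

We select vectors greedily, in the manner of Dvoretzky and Rogers [6]. For $i=1,\dots,k$, let $P_i$ project onto the orthogonal complement of $v_1,\dots,v_{i-1}$, and let $s_i:=s(P_i)$. Choose $v_i=a^{1/2}e$, with $a\in A$ and $\|e\|_2=1$, such that $\|P_iv_i\|_2=s_i$. Then $s_1\ge\cdots\ge s_k$, and $\langle v_i,\xi\rangle^2\le\max_{a\in A}\xi^\top a\xi$ for all $i$. In particular, $W\ge s_1^2$.

Given $\langle v_l,\xi\rangle$ for $l<i$, the variable $\langle v_i,\xi\rangle$ is normal with variance $s_i^2\ge s_k^2$. Whatever its conditional mean, it lies in $[-t,t]$ with conditional probability at most $\mathbb P(s_k|\xi_1|\le t)$. Thus $\max_{i\le k}|\langle v_i,\xi\rangle|$ stochastically dominates $s_k\max_{i\le k}|\xi_i|$, and $W\ge s_k^2\gamma_k$.

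The projector $I-P_k$ has rank less than $k$. By the Cauchy–Schwarz inequality and (10),

$$\rho=\operatorname{tr}(P_kY)+\operatorname{tr}((I-P_k)Y)\le\sqrt{r\operatorname{tr}(P_kY^2)}+\sqrt{k\operatorname{tr}(Y^2)}\le\sqrt\rho\,\big(s_k\sqrt r+s_1\sqrt k\big).$$

Therefore $\sqrt\rho\le\sqrt W\big(\sqrt{r/\gamma_k}+\sqrt k\big)$, which is the upper bound. The asymptotic statement follows by taking $k=\lceil r/\ln^2r\rceil$. □

## Appendix B. Proof of Theorem 4.4

We use the inequality $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\,\|Z\|_F^2$ for square matrices, as in the rank bounds for perturbed identity matrices [2].

Fix $c$, and let $A_1,\dots,A_T$ have ratio $\lambda\ge1$ in (6). Let $B$ be the random set that equals $A_t/\rho(A_t)$ with probability proportional to $\rho(A_t)$. Then $\rho(B)=1$, and Observation 3.2 gives

$$\mathbb E\,W_U(B)\le1/\lambda\qquad\text{for every weighting }U.\tag{11}$$

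Let $n=\lceil\sqrt\lambda/2\rceil$, so that $x:=n/\sqrt\lambda\in[1/2,1]$. Draw independent copies $B_1,\dots,B_n$ of $B$. For each copy, take an optimal solution of (4) that depends only on that copy. For $p=(l,a)$ with $a\in B_l$, let $a_p=a$, let $u_p$ be its multiplier, and define

$$\beta_p:=\langle u_p,a_p\rangle=\sigma_{B_l}(u_p),\qquad\zeta_p:=\sum_{l'\ne l}\sigma_{B_{l'}}(u_p).$$

Within each copy, the $\beta_p$ sum to 1 and the $u_p$ sum to $c$.

Apply (11) to the weightings of Observation 3.2(iii) and to the constant weighting $c$. This gives $\mathbb E\sum_p\zeta_p\le n^2/\lambda$ and $\mathbb E\sum_l\sigma_{B_l}(c)\le n/\lambda$. We can therefore fix an outcome with

$$\sum_p\zeta_p\le2n^2/\lambda\qquad\text{and}\qquad\sum_l\sigma_{B_l}(c)\le2n/\lambda.$$

Let $J:=\{p:\beta_p>0,\ \zeta_p\le4n\beta_p/\lambda\}$. Then $\sum_{p\notin J}\beta_p\le\frac{\lambda}{4n}\sum_p\zeta_p\le n/2$. Hence the matrix

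$$Z_{pq}:=\langle u_p,a_q\rangle\sqrt{\beta_q/\beta_p},\qquad p,q\in J,$$

has trace at least $n/2$. Its rank is at most $N$. We bound $\|Z\|_F^2$ in two parts.

- If $p$ and $q$ belong to the same copy $l$, then $0\le\langle u_p,a_q\rangle\le\beta_p$, so $Z_{pq}^2\le\langle u_p,a_q\rangle\beta_q$. Summing over $p$ and $q$ in this copy gives at most $\sigma_{B_l}(c)$. All such entries contribute at most $2n/\lambda$.
- For fixed $p$ in copy $l$, the entries with $q$ in other copies contribute at most $\sum_{l'\ne l}\sigma_{B_{l'}}(u_p)^2/\beta_p\le\zeta_p^2/\beta_p\le4n\zeta_p/\lambda$. All such entries contribute at most $8n^3/\lambda^2$.

It follows that $n^2/4\le N(2n/\lambda+8n^3/\lambda^2)$. Equivalently, $\lambda^{3/2}\le N(8/x+32x)$, and the right-hand side is at most $40N$. Since $40^{2/3}<12$, Theorem 3.1 and Observation 3.1 give the claim. □
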